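\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Lie}{\mathsf{L}}
\newcommand{\loc}{L^2_{\rm loc}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\def\bib{\par\noindent\hangindent=0.5cm\hangafter=1 }

\begin{document}

\title{\bf Heteroscedastic nonparametric transformation models: root-$n$ tests for validity from slowly converging pilot estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether there is any increasing transformation $\Lambda$ such that $\Lambda(Y)=m(X)+\sigma(X)\eps$ with $\eps$ independent of $X$. None of $\Lambda$, $m$, $\sigma$ and the error distribution $F$ is parametrized. Instead of assuming smoothness of $m$ and $\sigma$, we use a pilot estimator of the conditional distribution function whose uniform error is $o_P(n^{-a})$ for a known $a>0$, which may be arbitrarily small. Suppose that $\Lambda$ is twice continuously differentiable, that the error density is smooth and positive, and that a non-degeneracy condition holds which excludes homoscedastic and pure scale models. We construct a bootstrap test with exact asymptotic level that detects $n^{-1/2}$-alternatives in every direction outside an explicit linear space. Apart from changes of $\Lambda$ and $F$, only finitely many directions are lost at each covariate value, namely $u^jF^{(l)}(u)$ with $j\le l<1/(2a)$. For non-atomic covariates, no test that relies only on the accuracy of the pilot can detect these. A conservative version has a finite-sample level bound and needs no non-degeneracy for it. We also estimate $\Lambda$ at the rate $n^{-1/2}$, locally in $L^2$, up to an affine map for Student or logistic errors and up to a polynomial in general.
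\end{abstract}

\noindent{\bf Key words:} bootstrap, curse of dimensionality, higher-order orthogonality, local alternatives, location-scale model, model specification, residual empirical process

\medskip
\noindent{\bf AMS classification:} 62G10, 62G08, 62G09, 62G20

\section{Introduction}

Consider a real response $Y$ and a $d$-dimensional covariate $X$. In the nonparametric location-scale model $Y=m(X)+\sigma(X)\eps$, with $\eps$ independent of $X$, two functions and one error distribution carry the whole conditional law. Much of residual-based inference rests on this structure; see Akritas and Van Keilegom (2001), and Einmahl and Van Keilegom (2008) for tests of it. If it fails on the original scale of the response, it may hold on another, an idea going back to Box and Cox (1964). This leads to the model
\begin{equation}\label{mod}
\Lambda(Y)=m(X)+\sigma(X)\eps,\qquad \eps\perp X .
\end{equation}

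Neumeyer, Noh and Van Keilegom (2016), extending Linton, Sperlich and Van Keilegom (2008), estimated (\ref{mod}) with $\Lambda$ in a parametric family and tested its validity through the joint empirical process of covariates and residuals. Hu\v{s}kov\'a, Meintanis and Pretorius (2019) gave further tests of the same hypothesis. Two questions remain. The first is raised by every rejection, and Neumeyer {\it et al.}\ explicitly set it aside: does (\ref{mod}) hold for any transformation at all? The second concerns the dimension. Their bandwidth conditions require more than $3d/2$ derivatives of $m$ and $\sigma$, and even first-order debiasing usually needs estimators converging faster than $n^{-1/4}$. Can the model be checked at the parametric rate when $m$ and $\sigma$ can only be learned slowly?

For constant $\sigma$, nonparametric transformations were estimated by Horowitz (1996), with a linear $m$, and by Chiappori, Komunjer and Kristensen (2015). Kloodt, Neumeyer and Van Keilegom (2021) test a parametric family within that model. Kloodt (2020a,b) identified and estimated $\Lambda$ in (\ref{mod}). His root-$n$ rate is proved for $d=1$, under differentiability assumptions, and on one side of a distinguished point of the response axis. For additive noise without a transformation, Wornbard, Shen, Meunier and Gretton (2026) develop efficient inference on a kernel measure of dependence between errors and covariates.

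We answer both questions under the conditions of Appendix A. These ask for a twice continuously differentiable $\Lambda$, a smooth positive error density $f=F'$, and a compactly supported, non-degenerate law of $(m(X),\sigma(X))$. The functions $m$ and $\sigma$ need only be measurable. What we require is an estimator of the conditional distribution function, of any kind, with uniform error $o_P(n^{-a})$ for some known $a>0$. If the covariate has a density bounded below on a cube, H\"older continuity of any order in any dimension provides one. Let $K=\lfloor 1/(2a)\rfloor$ and
\begin{equation}\label{Mk}
M_k={\rm span}\{u^jF^{(l)}(u):\ 1\le l\le k,\ 0\le j\le l\}.
\end{equation}
Our main result is a bootstrap test of (\ref{mod}) with exact asymptotic level. It has power against an $n^{-1/2}$-perturbation of the conditional distribution function if and only if the perturbation is not the sum of a change of $\Lambda$, a change of $F$, and an element of $M_K$ depending on $x$. A lower bound shows that the loss of $M_K$ cannot be avoided if only the accuracy of the pilot is known. So a slow pilot does not cost the parametric rate. It costs finitely many directions at each covariate value. We also find the slower rates at which these directions become detectable, and we obtain a root-$n$ estimator of $\Lambda$, up to a polynomial which is affine for many error laws.

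The space $M_K$ appears because an error of size $\delta$ in $m$ and $\sigma$ changes $F$ by an element of $M_K$, up to $O(\delta^{K+1})$. Removing such terms is the idea of higher-order orthogonality; see Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024). Related expansions are used for local mixtures by Marriott (2002) and for small measurement errors by Chesher (1991). Jin, Mackey and Syrgkanis (2025) obtain arbitrary orders for the coefficient of a partially linear model with independent non-normal noise. Like them, we describe a pilot by its accuracy alone, following Balakrishnan, Kennedy and Wasserman (2023).

Here the difficulty is that the terms to be removed depend on two unknown functions, $F$ and $\Lambda$. The pilot determines both only at the slow rate, and parts of both are confounded with $M_K$. The key step is a stability estimate modulo $M_K$ (Proposition \ref{stab}), which loses no derivatives and can be iterated until the parametric rate is reached. It uses the non-commutative group generated by the maps between conditional quantiles. Levine (1970, 1976) introduced this group to study the existence and uniqueness of transformations.

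The results are theoretical. The estimator solves an infinite-dimensional minimization problem, and we give no algorithm or simulations. Section 2 describes the fit and Section 3 the tests and the lower bound. Section 4 gives examples. The conditions, the main proofs and the auxiliary results are in Appendices A, B and C.

\section{Estimation of the model}

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$. After a monotone change of each coordinate, $X\in[0,1]^d$. A pair $w=(m,\sigma)$ with $\sigma>0$ is identified with the affine map $wu=m+\sigma u$, and for a function $r$ we put $r^w(u)=r(wu)/\sigma$. With $w(x)=(m(x),\sigma(x))$, model (\ref{mod}) reads
\begin{equation}\label{model}
F_{Y|X}(y|x)=F\big(w(x)^{-1}\Lambda(y)\big).
\end{equation}
Here $\Lambda$ is an increasing homeomorphism of $\R$ and $F$ is a continuous, strictly increasing distribution function. We normalize by
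\begin{equation}\label{norm}
\Lambda(0)=0,\quad \Lambda(1)=1,\quad F(0)=1/4,\quad F(1)=3/4 .
\end{equation}
The norm of $L^2(I)$ is written $\|\cdot\|_I$.

\subsection{The pilot estimator and the candidate models}

Let $\check F_{Y|X}$ be an estimator that is independent of the sample, for instance one computed from a training sample. Its error is
$$\Delta_n=\max_{i\le n}\sup_y\big|\check F_{Y|X}(y|X_i)-P(Y_i\le y\mid X_i)\big| .$$
Fix $a\in(0,1/2)$ such that $1/(2a)$ is not an integer, and let $K=\lfloor 1/(2a)\rfloor$. Fix an integer $q\ge(K+3)/a$ with $(K+1)(a-1/q)>1/2$, and put
$$\delta_n=n^{-a},\qquad \rho_n=\delta_nn^{1/q}.$$
Then $n^{-1/2}=o(\delta_n^K)$ and $\rho_n^{K+1}=o(n^{-1/2})$.

A candidate is a tuple $\theta=(\tilde\Lambda,\tilde F,\tilde w_1,\dots,\tilde w_n)$, where $\tilde\Lambda$ and $\tilde F$ are as in (\ref{model}) and (\ref{norm}), and the first $q$ derivatives of $\tilde F$ are bounded by $\log n$. Each observation has its own location and scale. Let $\Theta_n$ be the set of candidates with
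$$\max_{i\le n}\sup_y\big|\tilde F(\tilde w_i^{-1}\tilde\Lambda(y))-\check F_{Y|X}(y|X_i)\big|\le\delta_n .$$
If $\Theta_n$ is empty, our tests reject. Otherwise choose any $(\Lambda^\circ,\check F,\check w_1,\dots,\check w_n)\in\Theta_n$ without using the responses. (All choices are taken to be measurable.) Let $\check\Lambda$ be the convolution of $\Lambda^\circ$ with a smooth, symmetric, compactly supported density at bandwidth $(\delta_n\log n)^{1/2}$. Define
$$\check\eps_i=\check w_i^{-1}\check\Lambda(Y_i),\qquad \xi_i(u)=1\{\check\eps_i\le u\},\qquad V_i=(X_i,\check w_i).$$
Under the candidate $\theta$, the residual $\check\eps_i$ has distribution function
$$J_i^\theta(u)=\tilde F\big(\tilde w_i^{-1}\tilde\Lambda(\check\Lambda^{-1}(\check w_iu))\big).$$

\subsection{Estimation of the transformation}

Let $\omega$ denote the standard normal law in any dimension. Let $\HH$ be the Hilbert space of pairs $(g_1,g_2)$ of functions of $(t,u)\in\R^{d+2}\times\R$, with squared norm $\frac12\int(g_1^2+g_2^2)\,d\omega$. We write $\|\cdot\|_{[R]}$ when the integral is restricted to $|u|\le R$. For $V=(x,w)$ and a function $g$ on $\R$ let
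$$\Psi(V,g)(t,u)=1\{V\le t\}\,\big(g(u),\,g(w^{-1}u)\big),$$
where the inequality is componentwise. For an array $g=(g_1,\dots,g_n)$ of functions let $\A g=n^{-1}\sum_i\Psi(V_i,g_i)$. The process
$$S_n(\theta)=\sqrt n\,\A(\xi-J^\theta)$$
compares two empirical distribution functions with their values under $\theta$: that of $(V_i,\check\eps_i)$ and that of $(V_i,\check\Lambda(Y_i))$. Put
$$D_n=\inf_{\theta\in\Theta_n}\|S_n(\theta)\|,$$
with $D_n=\infty$ if $\Theta_n$ is empty. Let $\hat\theta$ attain the infimum up to $1/n$, and let $\hat\Lambda$ be its first component.

Write $\Pol_N$ for the polynomials of degree at most $N$, and let $N_k$ be the largest $N$ with $f\Pol_N\subset M_k$. Then $1\le N_k<\infty$. Section 4 shows that $N_k=1$ for Student and logistic errors and $N_k=2k-1$ for normal errors.

\begin{theorem}\label{est}
Assume (\ref{model}) and (A1)--(A5). There are random polynomials $\pi_n$ of degree at most $1+K(N_K-1)$, converging to the identity in probability, such that for every compact interval $I$
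$$\|\hat\Lambda-\pi_n\circ\Lambda\|_I=O_P(n^{-1/2}).$$
\end{theorem}

The model determines $\Lambda$ only up to affine maps. Hence for $N_K=1$ the transformation is estimated at the parametric rate, however small $a$ is. The tests below do not need $N_K=1$.

\section{Testing the validity of the model}

The null hypothesis is
$$H_0:\ \mbox{there exist $\Lambda$, $F$ and a measurable $w(\cdot)$ such that (\ref{model}) holds.}$$
To study power, fix a model (\ref{model}) and the law of $X$, and let the $n$-th sample have the conditional distribution function
\begin{equation}\label{alt}
F^{(n)}_{Y|X}(y|x)=F_n\big(w_n(x)^{-1}\Lambda(y)\big)+s_nG_n\big(x,w(x)^{-1}\Lambda(y)\big).
\end{equation}
Here $n^{-1/2}\le s_n=o(\delta_n)$ and $G_n\to G$ uniformly. The direction $G$ is bounded, measurable, and Lipschitz in its second argument uniformly in $x$. The main case is $F_n=F$ and $w_n=w$. For the comparison with the lower bound we allow a small drift within $H_0$: $\sup_x|w_n(x)-w(x)|=o(\delta_n)$, and $F_n(u)=EF(u+b_1+b_2u)$ for a random vector $b$ bounded by a constant of order $o(\delta_n)$. The null hypothesis is included through $G_n=0$.

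Let $\T_k$ be the space of directions $G$ for which there are $r,v\in\loc(\R)$ with
\begin{equation}\label{Tk}
G(X,\cdot)-f\,r^{w(X)}-v\in M_k\quad\mbox{almost surely.}
\end{equation}
The terms $fr^{w}$ and $v$ are the first-order effects of replacing $\Lambda$ by $\Lambda+r\circ\Lambda$ and $F$ by $F+v$, and $M_1$ contains those of changing $m$ and $\sigma$. So $\T_1$ consists of the directions tangent to $H_0$.

\subsection{A test with a finite-sample level bound}

For $\alpha\in(0,1)$ let $c_\alpha=\frac12+(\frac12\log\frac1\alpha)^{1/2}$.

\begin{theorem}\label{cons}
(i) For every $n$ and every distribution satisfying $H_0$ for which the first $q$ derivatives of $F$ are bounded by $\log n$,
$$P(D_n>c_\alpha)\le\alpha+P(\Delta_n>\delta_n).$$
(ii) Assume (\ref{alt}) and (A1)--(A5), and let $1\le k\le K$. If $G\notin\T_k$ and $n^{-1/2}+\rho_n^{k+1}=o(s_n)$, then $P(D_n>c_\alpha)\to1$.
\end{theorem}

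Part (i) includes homoscedastic and pure scale models. For $k=K$, the rate condition in (ii) is simply $\sqrt n\,s_n\to\infty$.

\subsection{Bootstrap calibration}

To obtain an exact level we remove the effect of the fit by a ridge regression. For a real array $c=(c_i)$ put
$$|c|^2=\int\Big(\frac1n\sum_{i=1}^n1\{V_i\le t\}c_i\Big)^2d\omega(t),$$
and for an array of vectors sum this over the coordinates. For $r,v\in L^2(\R)$ and $c=(c_{ijl})$ let
$$\check L_i(r,v,c)(u)=\check F'(u)\,r^{\check w_i}(u)+v(u)+\sum_{l=1}^K\sum_{j=0}^lc_{ijl}\,u^j\check F^{(l)}(u).$$
For $\zeta\in\HH$ define
$$Q_n(\zeta)=\sum_{R=1}^\infty2^{-R}\inf_{r,v,c}\Big\{\|\zeta-\A\check L(r,v,c)\|_{[R]}^2+\frac{\|r\|_\R^2+\|v\|_\R^2+|c|^2}{\log n}\Big\}.$$
This is a quadratic form with $0\le Q_n(\zeta)\le\|\zeta\|^2$, and it does not depend on the responses. The test statistic is
$$T_n=Q_n(S_n(\hat\theta)),$$
with $T_n=\infty$ if $\Theta_n$ is empty. Draw $\eps_1^*,\dots,\eps_n^*$ independently from $\check F$, and put
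$$Z_n^*=\sqrt n\,\A\big((1\{\eps_i^*\le\cdot\}-\check F)_{i\le n}\big).$$
Let $c_{n,\alpha}^*$ be the conditional $(1-\alpha)$-quantile of $Q_n(Z_n^*)$. The model is not refitted on the bootstrap samples.

\begin{theorem}\label{main}
Assume (A1)--(A5) and (\ref{alt}) with $s_n=n^{-1/2}$.

\noindent(i) If $G\in\T_K$, and in particular if the data follow (\ref{model}), then $P(T_n>c^*_{n,\alpha})\to\alpha$.

\noindent(ii) If $G\notin\T_K$, then $\liminf_nP(T_n>c^*_{n,\alpha})>\alpha$.
\end{theorem}

\subsection{The lost directions cannot be recovered}

\begin{theorem}\label{low}
Let (\ref{model}) satisfy (A1)--(A3), and let the law of $X$ be non-atomic. Let $1\le k\le K$, $n^{-1/2}\le s_n=o(\delta_n^k)$, and
$$G(x,u)=f(u)r^{w(x)}(u)+v(u)+\sum_{l=1}^k\sum_{j=0}^lc_{jl}(x)u^jF^{(l)}(u),$$
with $r,v\in C_c^\infty(\R)$ and bounded measurable $c_{jl}$. Then there are a sequence (\ref{alt}) with direction $G$ and classes $\mathcal N_n$ of distributions satisfying $H_0$ with the following properties.

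\noindent(i) The fixed pilot $\check F_{Y|X}=F_{Y|X}$ has error $o(\delta_n)$ under (\ref{alt}) and uniformly over $\mathcal N_n$.

\noindent(ii) For all large $n$, the power of any test against (\ref{alt}) is at most its size over $\mathcal N_n$.

\noindent(iii) If (A4) holds and $s_n=n^{-1/2}$, the size over $\mathcal N_n$ of the bootstrap test with this pilot tends to $\alpha$.
\end{theorem}

Every element of $\T_k$ is a local $L^2$ limit of such directions. Taking $k=K$ shows that the space in Theorem \ref{main} is the right one. For such a direction outside $\T_{k-1}$, $2\le k\le K$, Theorems \ref{cons} and \ref{low} place the detection boundary between $\delta_n^k$ and $\delta_n^kn^{k/q}$, and $q$ may be taken as large as one likes. The lower bound concerns the situation in which only the accuracy of the pilot is known. We do not claim that $K$ is optimal over a given H\"older class.

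\subsection{Remarks on consistency}

The first part of the next result gives directions that are detected at the parametric rate for every $a$. The second deals with fixed alternatives.

\begin{proposition}\label{dir}
(i) Assume (A2) and (A3). Let $G(x,u)=b(x)\psi(u)$, where $b(X)$ is bounded and not almost surely constant, and $\psi$ is bounded, Lipschitz and infinitely differentiable. If $\psi\notin f\Pol_N+M_k$ for all $N$, then $G\notin\T_k$.

\noindent(ii) Let $x\mapsto F_{Y|X}(\cdot|x)$ be continuous in the supremum norm on the support of $X$. Suppose that on this support $F_{Y|X}$ is not a uniform limit of functions of the form (\ref{model}), and that $\Delta_n=o_P(1)$. Then both tests reject with probability tending to one.
\end{proposition}

\section{Examples}

{\it Pilots.} Let $X$ have a density bounded below on $[0,1]^d$, and let $m$ and $\sigma$ be H\"older continuous of order $\beta\in(0,1]$. By (A2) and (A3), $x\mapsto F_{Y|X}(\cdot|x)$ is H\"older of the same order in the supremum norm. Take the empirical distribution functions of a training sample of size $n$ on cubes of side about $n^{-1/(2\beta+d)}$. The Dvoretzky--Kiefer--Wolfowitz inequality and a union bound give $\Delta_n=O_P(n^{-\beta/(2\beta+d)}\sqrt{\log n})$, plus $o(\delta_n)$ under (\ref{alt}). So (A5) holds for every $a<\beta/(2\beta+d)$. For $d=10$ and Lipschitz functions one can take $K=6$, where the conditions of Neumeyer {\it et al.}\ (2016) ask for $17$ derivatives.

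\medskip\noindent
{\it Error laws.} The following laws satisfy (A2) and the second alternative in (A4).
\begin{itemize}
\item For a Student law, $F^{(l)}/f=O(|u|^{1-l})$. So the elements of $M_k/f$ grow at most linearly, and $N_k=1$.
\item For the logistic law, $F^{(l)}/f$ is a polynomial in $F$ of exact degree $l-1$. As $u$ and $F(u)$ are algebraically independent, the only polynomials in $M_k/f$ are affine, and $N_k=1$.
\item For the normal law, $F^{(l)}/f$ is a polynomial of exact degree $l-1$. So $M_k=f\Pol_{2k-1}$ and $N_k=2k-1$.
\end{itemize}
With normal errors, the directions in $M_K$ are those whose score is a polynomial of degree at most $2K$. Local changes of skewness and kurtosis are thus lost once $a<1/4$. In contrast, let the error be replaced by a Student or skew-$t$ variable with probability $n^{-1/2}b(x)$, where $b$ is as in Proposition \ref{dir}(i). This local version of Model A of Neumeyer {\it et al.}\ (2016) is detected for every $a>0$, since the corresponding $\psi$ has polynomial tails.

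\appendix

\section{Regularity conditions}

\begin{itemize}
\item[(A1)] $\Lambda$ is twice continuously differentiable and $\Lambda'>0$.
\item[(A2)] $F$ is infinitely differentiable, $f=F'>0$, and $\sup_u(1+|u|)^l|F^{(l)}(u)|<\infty$ for every $l\ge1$.
\item[(A3)] The support $\W$ of the law of $w(X)$ is a compact subset of $\R\times(0,\infty)$. It is not contained in a line, and $\sigma$ takes infinitely many values on it.
\item[(A4)] Either no nonzero polynomial in $(m,\sigma)$ vanishes on $\W$, or, for each $k\le K$, every polynomial $p$ with $pf\in M_k$ has degree at most $N_k$.
\item[(A5)] $\Delta_n=o_P(\delta_n)$.
\end{itemize}
We take $w(x)\in\W$ for all $x$. Condition (A1) covers the Yeo--Johnson transformations with parameter in $[0,2]$. The first alternative in (A4) allows every error law satisfying (A2). It holds, for example, if $X$ is uniform on $[0,1]$, $m(x)=e^x$ and $\sigma(x)=1+x$.

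\section{Proofs of the main results}

\subsection{Preliminaries}

Assume (\ref{alt}) and (A1)--(A5). Every subsequence has a further subsequence along which $\Delta_n/\delta_n\to0$ almost surely. We work along it, conditionally on the pilots and on $X_1,X_2,\dots$. After discarding a null set, the empirical law of $(X_i,w(X_i))$ converges weakly and the strong laws used below hold. The unconditional statements then follow by dominated convergence and Fatou's lemma. Appendix C uses the same convention. We drop the index of $\delta_n$ and $\rho_n$.

Let $\gamma_n=\Lambda\circ\check\Lambda^{-1}$. Let $J_i$ be the true conditional distribution function of $\check\eps_i$, and let
$$J_i^0(u)=F_n\big(w_n(X_i)^{-1}\gamma_n(\check w_iu)\big).$$
By (A2), $F^{(n)}_{Y|X}$ and the first term of (\ref{alt}) are uniformly within $o(\delta)$ of (\ref{model}). So that first term, renormalized as in (\ref{norm}), defines an element of $\Theta_n$ for large $n$, with distribution functions $J_i^0$. With $Z_n=\sqrt n\A(\xi-J)$ and $\mu_n=s_n^{-1}\A(J-J^0)$,
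\begin{equation}\label{dec}
S_n(\theta)=Z_n+\sqrt n\,s_n\mu_n-\sqrt n\,\A(J^\theta-J^0).
\end{equation}

Put $V=(X,w(X))$ and $\mu_G=E\Psi(V,G(X,\cdot))$. Let $Z$ be centred Gaussian in $\HH$ with the covariance of $\Psi(V,1\{\eps\le\cdot\}-F)$, where $\eps\sim F$ is independent of $X$. We claim that
\begin{equation}\label{clt}
\mu_n\to\mu_G,\qquad Z_n\rightsquigarrow Z,\qquad Z_n^*\rightsquigarrow Z .
\end{equation}
By Lemma \ref{crude}, $\max_i|\check w_i-w(X_i)|\to0$, and $\gamma_n\to{\rm id}$, $J_i\to F$ and $\check F\to F$ locally uniformly and uniformly in $i$. The first claim thus follows from the strong law in $\HH$. For the second, write $\xi_i(u)=1\{U_i\le J_i(u)\}$ with independent uniform $U_i$. Replacing $(\check w_i,J_i)$ by $(w(X_i),F)$ changes each centred summand by $o(1)$ in mean square, uniformly in $i$. The new summands are bounded and independent, and their average covariance converges in trace norm. So the central limit theorem in $\HH$ applies. The third claim is proved in the same way.

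For $s_n=n^{-1/2}$, the definition of $\hat\theta$ gives $\|S_n(\hat\theta)\|\le\|Z_n+\mu_n\|+1/n$. Hence, by (\ref{dec}),
\begin{equation}\label{fit}
\|\A(J^{\hat\theta}-J^0)\|=O_P(n^{-1/2}).
\end{equation}
Proposition \ref{exp} holds for every deterministic sequence of candidates. It therefore holds uniformly over those with $\|\A(J^\theta-J^0)\|\le Cs_n$, and may be applied to $\hat\theta$.

\subsection{Proof of Theorem \ref{est}}

Apply Proposition \ref{exp} with $k=K$ and $s_n=n^{-1/2}$, using (\ref{fit}). \qed

\subsection{Proof of Theorem \ref{cons}}

(i) If $\Delta_n\le\delta$, the true $\theta$ belongs to $\Theta_n$. Given the pilot and the covariates, $S_n(\theta)$ is a sum of independent centred terms, and $E\|S_n(\theta)\|^2\le1/4$. Changing one response changes $\|S_n(\theta)\|$ by at most $n^{-1/2}$. The bounded differences inequality (McDiarmid, 1989) gives $P(\|S_n(\theta)\|>1/2+x)\le e^{-2x^2}$.

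(ii) If $s_n/\rho^k$ is unbounded, pass to a subsequence along which it tends to infinity and replace $k$ by $k-1$. This is allowed because $\T_{k-1}\subset\T_k$, and it stops at some $k\ge1$ because $s_n=o(\rho)$. So we may assume $s_n=O(\rho^k)$.

Suppose that $P(D_n\le c_\alpha)$ does not tend to zero. As $Z_n$ is tight and $\sqrt ns_n\to\infty$, (\ref{dec}) yields a subsequence and $\theta_n\in\Theta_n$ with $s_n^{-1}\A(J^{\theta_n}-J^0)\to\mu_G$. Proposition \ref{exp} and Lemma \ref{closed} then give $G\in\T_k$, a contradiction. \qed

\subsection{Proof of Theorem \ref{main}}

Let $L$ be defined like $\check L$, with $F$ in place of $\check F$. It differs from $L_K$ in (\ref{Lk}) only in using a spanning set of $M_K$ instead of a basis. Converting between the two increases $|c|$ by at most a constant factor. By Lemma \ref{crude}, (\ref{interp}) and $q\ge(K+3)/a$, the derivatives of $\check F-F$ up to order $K+2$ are locally $O(\delta^{1/2})$. Lemma \ref{mult} therefore gives
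\begin{equation}\label{swap}
\|\A(\check L-L)(r,v,c)\|_{[R]}\le C_R\,\delta^{1/2}\big(\|r\|_\R+\|v\|_\R+|c|\big).
\end{equation}

\medskip\noindent{\it Step 1: directions removed by $Q_n$.} Let $\zeta_n$ be bounded in $\HH$. Suppose that $\|\zeta_n-\A L_K(r_n,v_n,c_n)\|_{[R]}\to0$ for every $R$, where $r_n,v_n$ are bounded in $\loc$ and $|c_n|$ is bounded. Then $Q_n(\zeta_n)\to0$. Indeed, the $R$-th infimum involves $r$ and $v$ only on a compact interval. Inserting the restrictions of $r_n,v_n$ to it and using (\ref{swap}) shows that this infimum tends to zero. All the infima are bounded by $\|\zeta_n\|^2$, so the sum tends to zero.

By (\ref{fit}) and Proposition \ref{exp}, this applies to $\sqrt n\A(J^{\hat\theta}-J^0)$. Since $Q_n^{1/2}$ is a seminorm, (\ref{dec}) gives
$$T_n^{1/2}=Q_n(Z_n+\mu_n)^{1/2}+o_P(1).$$

\medskip\noindent{\it Step 2: limits.} Write $Q_n(\zeta)=\langle\zeta,B_n\zeta\rangle$ with operators $0\le B_n\le1$. Every subsequence has a further subsequence along which $B_n\to B$ in the weak operator topology. Then $Q_n\to Q=\langle\cdot,B\,\cdot\rangle$ pointwise. The convergence is uniform on compact sets, because the $Q_n^{1/2}$ are $1$-Lipschitz. By (\ref{clt}),
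$$T_n\rightsquigarrow Q(Z+\mu_G),\qquad Q_n(Z_n^*)\rightsquigarrow Q(Z).$$

\medskip\noindent{\it Step 3: $Q(\mu_G)=0$ if and only if $G\in\T_K$.} Let $G\in\T_K$, and let $c(X)$ be the coordinates of the left side of (\ref{Tk}). They are bounded, because $G$ is bounded and $\W$ is compact. The map $w\mapsto r^w$ is continuous into $\loc$. So $L_{K,i}(r,v,c)-G(X_i,\cdot)\to0$ in $\loc$, uniformly in $i$, where $c_i=c(X_i)$. Step 1 gives $Q(\mu_G)=0$.

Conversely, let $Q(\mu_G)=0$. For each $R$ there are then $(r_n,v_n,c_n)$, of norm $o(\sqrt{\log n})$, with $\|\mu_G-\A\check L(r_n,v_n,c_n)\|_{[R]}\to0$. By (\ref{swap}) we may replace $\check L$ by $L$, and Lemma \ref{closed} gives $G\in\T_K$.

\medskip\noindent{\it Step 4: conclusion.} The space $\bigcup_N(f\Pol_N+M_K)$ has countable dimension, so some $\psi\in C_c^\infty$ lies outside it. Let $b(X)$ be bounded and non-constant, and put $G_0=b\psi$. Proposition \ref{dir}(i) and Step 3 give $Q(\mu_{G_0})>0$. Moreover
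$$\mu_{G_0}=E\big[\Psi(V,1\{\eps\le\cdot\}-F)\,b(X)\psi'(\eps)/f(\eps)\big],$$
so $\mu_{G_0}$ lies in the support of $Z$. Hence $B^{1/2}Z$ is not degenerate.

In an eigenbasis of its covariance, $Q(Z+\mu_G)=\sum_j(\kappa_j\eta_j+\nu_j)^2$. Here the $\eta_j$ are independent standard normal, not all $\kappa_j$ vanish, and $\sum_j\nu_j^2=Q(\mu_G)$. This law is continuous. For $\nu=0$ its distribution function is strictly increasing on $(0,\infty)$, so $c_{n,\alpha}^*$ converges to its $(1-\alpha)$-quantile $c>0$. The probability of exceeding $c$ is nondecreasing in each $|\nu_j|$, and it increases strictly when a single $\nu_j$ is moved away from $\nu=0$. So the rejection probability tends to $\alpha$ if $G\in\T_K$, and to a larger number otherwise. As the subsequence was arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{low}}

Choose $\eta=o(\delta)$ with $s_n=o(\eta^k)$. Let $\nu$ be the uniform density on $[-\eta,\eta]^2$. Let $\nu^0(b)=\eta^{-2}\nu^1(b/\eta)$, where $\nu^1$ is a fixed smooth density supported in $(-1,1)^2$. Put
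$$\nu_x=\nu+s_n\sum_{l=1}^k\sum_{j=0}^lc_{jl}(x)(-1)^l\partial_1^{l-j}\partial_2^j\nu^0 .$$
The added term integrates to zero and is $O(s_n\eta^{-k})\nu$. So $\nu_x$ is a probability density for large $n$.

Let $F^\sharp=F+s_nv$, $\Lambda^\sharp=\Lambda+s_nr\circ\Lambda$, and $A_bu=u+b_1+b_2u$. Let $\mathcal N_n$ consist of the models
$$F^\sharp\big(A_{b(x)}w(x)^{-1}\Lambda^\sharp(y)\big),\qquad b(\cdot)\mbox{ measurable with values in }[-\eta,\eta]^2,$$
and define
$$F_{Y|X}^{(n)}(y|x)=\int F^\sharp\big(A_bw(x)^{-1}\Lambda^\sharp(y)\big)\nu_x(b)\,db .$$
We have $\partial_1^{l-j}\partial_2^jF^\sharp(A_bu)=u^jF^{\sharp(l)}(A_bu)$. Integration by parts and (A2) show that $F^{(n)}_{Y|X}$ has the form (\ref{alt}), with $w_n=w$, $F_n(u)=\int F(A_bu)\nu(b)\,db$ and $G_n\to G$ uniformly. All these distribution functions are within $O(\eta+s_n)$ of $F_{Y|X}$, which proves (i).

Choose a measurable function $\beta$ such that $\beta(x,U)$ has density $\nu_x$ when $U$ is uniform. Partition the covariate space into finitely many cells of equal probability. Draw independent uniform variables $U_C$, one for each cell $C$, and put $b(x)=\beta(x,U_C)$ for $x\in C$. This defines a prior on $\mathcal N_n$. Given covariates in distinct cells, the responses have the same law under this prior as under $F^{(n)}_{Y|X}$. For fixed $n$, the probability that two covariates share a cell can be made arbitrarily small. This proves (ii).

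Every sequence from $\mathcal N_n$ has the form (\ref{alt}) with direction $fr^w+v\in\T_K$. So (iii) follows from Theorem \ref{main}(i). \qed

\subsection{Proof of Proposition \ref{dir}}

(i) Suppose that (\ref{Tk}) holds, and let $E=(M_k+\R\psi)/f$. Then $r^{w(X)}+v/f\in E$ almost surely, and by continuity $r^w+v/f\in E$ for all $w\in\W$. By Lemma \ref{ker}(i), $r$ is a polynomial. Subtracting (\ref{Tk}) at two points with different values of $b$ gives $\psi\in f\Pol_N+M_k$ for some $N$.

(ii) Extend an element of $\Theta_n$ to all $x$ by using the $\tilde w_i$ of the nearest $X_i$. This gives a function of the form (\ref{model}). The sample becomes dense in the compact support of $X$, so this function is uniformly within $\delta+\Delta_n+o_P(1)$ of $F_{Y|X}$. Hence $\Theta_n$ is empty with probability tending to one. \qed

\section{Auxiliary results}

Let $\Gamma$ be the group generated by the affine maps $w'w^{-1}$, $w,w'\in\W$. Multiplication on the right by $w^{-1}$ is linear in $(m,\sigma)$, and two affine maps commute exactly when they are collinear with the identity $(0,1)$. By (A3), there are three observations whose $w(X_i)$ are not collinear. Their quotients generate a non-commutative subgroup of $\Gamma$. We fix two words in these quotients: a commutator $\mathsf T$, which is a translation by some $\tau>0$, and a map $\mathsf C$ with slope $\lambda<1$.

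Let $\Omega\subset\R\times(0,\infty)$ be a compact rectangle with $\W$ in its interior. Bounds for functions on $\R$ are meant on each compact interval, and uniformly in $i$.

\subsection{Accuracy of the candidates}

\begin{lemma}\label{crude}
Uniformly over $\Theta_n$, the differences $\tilde\Lambda-\Lambda$, $\tilde F-F$ and $\tilde w_i-w(X_i)$ are $O(\delta)$. Moreover $\gamma_n-{\rm id}=O(\delta\log n)$, and $\gamma_n\to{\rm id}$ locally in $C^2$.
\end{lemma}

\noindent{\bf Proof.} Put $w_i=w(X_i)$, $h=\Lambda\circ\tilde\Lambda^{-1}$ and $g=F^{-1}\circ\tilde F$. For large $n$ we have $|F(g(\tilde w_i^{-1}t))-F(w_i^{-1}h(t))|\le2\delta$ for all $t$. As $f>0$,
\begin{equation}\label{conj}
g(\tilde w_i^{-1}t)=w_i^{-1}h(t)+O(\delta)
\end{equation}
whenever $g(\tilde w_i^{-1}t)$ or $w_i^{-1}h(t)$ lies in a fixed compact set. Using this twice gives $h(\tilde w_j\tilde w_i^{-1}t)=w_jw_i^{-1}h(t)+O(\delta)$ for bounded $h(t)$.

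Form $\tilde{\mathsf T}$ and $\tilde{\mathsf C}$ from the $\tilde w_i$ by the words that define $\mathsf T$ and $\mathsf C$. Then
$$h(\tilde{\mathsf T}^{\pm1}t)=\mathsf T^{\pm1}h(t)+O(\delta),\qquad h(\tilde{\mathsf C}t)=\mathsf Ch(t)+O(\delta).$$
The commutator $\tilde{\mathsf T}$ is a translation by some $\tilde\tau$, and $\tilde\tau>0$ because $h$ is increasing. Let $\tilde\lambda$ be the slope of $\tilde{\mathsf C}$. Let $z_0$ be the fixed point of $\mathsf C$, choose $N$ with $\lambda^N\le\delta$, and put $t_0=h^{-1}(z_0)$ and $t_N=\tilde{\mathsf C}^Nt_0$.

Fix a large integer $H\ge2/\lambda$. For integer digits $|d_0|\le H$ and $0\le d_1,\dots,d_N\le H$, put $P_d(x)=\sum_jd_jx^j$. Apply the map $\tilde{\mathsf T}^{d_0}\tilde{\mathsf C}\tilde{\mathsf T}^{d_1}\cdots\tilde{\mathsf C}\tilde{\mathsf T}^{d_N}$ to $t_0$. Each step adds an error $O(\delta)$ and multiplies the earlier errors by $\lambda$. By induction the orbit of $h$-values stays in a fixed compact set, and uniformly in $N$ and $d$
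\begin{equation}\label{digit}
h\big(t_N+\tilde\tau P_d(\tilde\lambda)\big)=z_0+\tau P_d(\lambda)+O(\delta).
\end{equation}
By the greedy expansion in base $1/\lambda$ (R\'enyi, 1957), every $|s|\le H-1$ is within $\delta$ of some $P_d(\lambda)$, and for $s\in[0,2]$ we can take $d_0=0$.

Choose such digits $d^\pm$ for $s=1\pm C\delta$, with $C$ large. Compare them in (\ref{digit}) with $d=(1,0,\dots,0)$. Since $h$ is increasing, $P_{d^-}(\tilde\lambda)<1<P_{d^+}(\tilde\lambda)$. If $\tilde\lambda\ge\lambda$, then $P_{d^-}(\tilde\lambda)\ge(\tilde\lambda/\lambda)P_{d^-}(\lambda)$. If $\tilde\lambda\le\lambda$, then $P_{d^+}(\tilde\lambda)\le(\tilde\lambda/\lambda)P_{d^+}(\lambda)$. In both cases $\tilde\lambda=\lambda+O(\delta)$. Consequently $P_d(\tilde\lambda)=P_d(\lambda)+O(\delta)$ uniformly in $d$.

Now (\ref{digit}) and monotonicity give $h^{-1}(z)=t_N+\tilde\tau\{(z-z_0)/\tau+O(\delta)\}$ on any given compact interval, if $H$ is large enough. Since $h$ fixes $0$ and $1$, it follows that $h^{-1}(z)=z+O(\delta)$. This is the claim for $\tilde\Lambda$. Since $g$ also fixes $0$ and $1$, taking $t=\tilde w_i0$ and $t=\tilde w_i1$ in (\ref{conj}) gives $\tilde w_i=w_i+O(\delta)$. Then (\ref{conj}) gives $g={\rm id}+O(\delta)$, which is the claim for $\tilde F$.

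Finally, let $b=(\delta\log n)^{1/2}$ be the bandwidth. By (A1), $\check\Lambda-\Lambda$ is $O(\delta+b^2)$, and its first two derivatives are $O(\delta/b^2)+o(1)$. This gives the claims for $\gamma_n$. \qed

We shall use an interpolation bound. Comparing $v$ with its Taylor polynomial on subintervals of length $b\le1$ of an interval $I$ of length at least one gives, for $j<q$,
$$\sup_I|v^{(j)}|\le C\big(b^{-j-1/2}\|v\|_I+b^{q-j}\sup_I|v^{(q)}|\big).$$
Suppose that $\|v\|_I=O(t)$ with $t\ge n^{-1/2}$, and that $v^{(q)}=O(\log n)$. The choice $b=n^{-1/(2q)}$ gives
\begin{equation}\label{interp}
\sup_I|v^{(j)}|=O\big(t\,n^{(2j+1)/(4q)}\big).
\end{equation}

\begin{lemma}\label{mult}
For large $n$, all real arrays $c$ and all $\chi\in C^2(\Omega)$,
$$\Big|\frac1n\sum_i\chi(\check w_i)c_i\Big|\le C\,\big|(\chi(\check w_i)c_i)_{i\le n}\big|\le C'\|\chi\|_{C^2}|c| .$$
\end{lemma}

\noindent{\bf Proof.} For all large $t$, the partial sum in the definition of $|\cdot|$ is the full sum. This gives the first inequality. For the second, extend $\chi$ to a function with fixed compact support and comparable norm. For $(m,\sigma)\le(t_1,t_2)$,
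$$\chi(m,\sigma)=\chi(t_1,t_2)-\int_m^{t_1}\partial_1\chi(s,t_2)\,ds-\int_\sigma^{t_2}\partial_2\chi(t_1,s)\,ds+\int_m^{t_1}\!\!\int_\sigma^{t_2}\partial_1\partial_2\chi .$$
So the weighted partial sum is $\chi$ times the unweighted one, plus integrals of the unweighted one over its last two arguments. The kernels have compact support and are bounded by $C\|\chi\|_{C^2}$. The Cauchy--Schwarz inequality completes the proof. \qed

\subsection{The linearized model}

\begin{lemma}\label{ker}
(i) Assume (A3), and let $E$ be a finite-dimensional subspace of $C^\infty(\R)$. If $r\in\loc$ and $r^w-r^{w'}\in E$ for all $w,w'\in\W$, then $r$ is a polynomial.

\noindent(ii) Assume (A2)--(A4) and $k\le K$. If $r,v\in\loc$ and $fr^w+v\in M_k$ for all $w\in\W$, then $r\in\Pol_{N_k}$ and $v\in M_k$.
\end{lemma}

\noindent{\bf Proof.} (i) The set $\W$ is compact and infinite. So there are $w_l\to w$ in $\W$ with $(w_l-w)/|w_l-w|\to(\beta_1,\beta_2)\ne0$. The space $E$ is closed among distributions, and passing to the limit in difference quotients gives
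$$(\beta_1+\beta_2u)(r^w)'-\beta_2r^w\in E .$$
Hence $r$ is smooth except possibly at one point. Its singular support is invariant under $\Gamma$, which contains a translation, so it is empty.

The functions $r^w$, $w\in\W$, span a finite-dimensional space. So there is a nontrivial linear relation among finitely many of them with distinct values of $\sigma$. Solving for the term with the largest $\sigma$ gives $r=\sum_jb_j\,r\circ g_j$, where the $g_j$ are affine with slopes $\lambda_j<1$. All $g_j$ map each large interval $[-R,R]$ into itself. On such an interval,
$$\sup|r^{(N)}|\le\sum_j|b_j|\lambda_j^N\,\sup|r^{(N)}| .$$
Thus $r^{(N)}=0$ for a large $N$ that does not depend on $R$.

(ii) By (i) with $E=M_k/f$, $r$ is a polynomial. Suppose that its degree is $N\ge2$, and let $E_N=\{p\in\Pol_N:pf\in M_k\}$. For $w,w'\in\W$ with $\sigma\ne\sigma'$, the polynomial $r^w-r^{w'}\in E_N$ has degree $N$. Under the second alternative in (A4), this gives $N\le N_k$.

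Under the first alternative, fix $w'\in\W$ and a linear functional $\ell$ vanishing on $E_N$. Then $\sigma\ell(r^w-r^{w'})$ is a polynomial in $(m,\sigma)$ that vanishes on $\W$, hence everywhere. So $r^w-r^{w'}\in E_N$ for all $w$. Differentiating in $m$ shows that $E_N$ contains $r',r'',\dots$, which span $\Pol_{N-1}$. Thus $E_N=\Pol_N$, and again $N\le N_k$. Finally $fr^w\in M_k$, so $v\in M_k$. \qed

Choose nested bases $(\Phi_\nu)$ of $M_1\subset\dots\subset M_K$ among the functions in (\ref{Mk}), and a compact interval $I_0$ on which they are linearly independent. For $k\le K$ put
\begin{equation}\label{Lk}
L_{k,i}(r,v,c)=f\,r^{\check w_i}+v+\sum_{\nu\le\dim M_k}c_{i\nu}\Phi_\nu .
\end{equation}
Call $(r,v)$ {\it $k$-reduced} if $r\perp\Pol_{N_k}$ and $v\perp M_k$ in $L^2(I_0)$.

\begin{lemma}\label{weak}
Let $r_n\to r$ and $v_n\to v$ weakly in $\loc$, and let $\|\A L_k(r_n,v_n,c_n)-\mu_G\|_{[R]}\to0$ for every $R$. Then (\ref{Tk}) holds.
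\end{lemma}

\noindent{\bf Proof.} Integrate the first component in $u$ against a compactly supported $\psi\in L^2$ orthogonal to $M_k$. This removes $c_n$. The integral $\int\psi fr_n^w$ converges uniformly in $w\in\Omega$, since it pairs $r_n$ with a compact family in $L^2$. Hence
$$E\Big[1\{V\le t\}\int\psi\,\big(fr^{w(X)}+v-G(X,\cdot)\big)\Big]=0$$
for almost all $t$. So the inner integral vanishes almost surely. Countably many $\psi$ suffice to give (\ref{Tk}). \qed

\begin{proposition}\label{stab}
For each $k\le K$ and each compact interval $I$ there are $R$ and $C$ such that, for all large $n$, all $k$-reduced $(r,v)$ in $\loc$ and all $c$,
$$\|r\|_I+\|v\|_I+|c|\le C\,\|\A L_k(r,v,c)\|_{[R]} .$$
\end{proposition}

\noindent{\bf Proof.} We may assume that $I$ contains $I_0$ and is longer than $\tau$. If the claim fails, there are, along a subsequence, $k$-reduced $(r_n,v_n)$ and arrays $c_n$ with
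\begin{equation}\label{unit}
\|r_n\|_I+\|v_n\|_I+|c_n|=1,\qquad\|\A L_k(r_n,v_n,c_n)\|_{[R]}\to0\quad\mbox{for every }R .
\end{equation}

\noindent{\it Step 1: two inequalities.} Fix $w=(m,\sigma)\in\W$, a compact interval $J$ and $\epsilon>0$. Let $\chi\ge0$ be smooth and supported near $w$, with $E\chi(w(X))=1$. Apply Lemma \ref{mult} to both components of $\A L_k$, for each value of their last argument. It shows that
$$\frac1n\sum_i\chi(\check w_i)L_{k,i}(u)\qquad\mbox{and}\qquad\frac1n\sum_i\chi(\check w_i)L_{k,i}(\check w_i^{-1}z)$$
tend to zero in $\loc$. It also shows that $c_n$ contributes $O(|c_n|)$ to each.

Solve the first relation for $v_n(u)$ and the second for $r_n(z)$. Their coefficients are close to $1$ and to $f(w^{-1}z)/\sigma$. Put $\bar v_n=v_n/f$, and let a superscript $\epsilon$ denote the closed $\epsilon$-neighbourhood. If the support of $\chi$ is small enough, Minkowski's inequality and a change of variables give
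\begin{equation}\label{two}
\begin{aligned}
\|\bar v_n\|_J&\le(1+\epsilon)\,\sigma^{-3/2}\,\|r_n\|_{(wJ)^\epsilon}+O(|c_n|)+o(1),\\
\|r_n\|_{wJ}&\le(1+\epsilon)\,\sigma^{3/2}\,\|\bar v_n\|_{J^\epsilon}+O(|c_n|)+o(1).
\end{aligned}
\end{equation}

\noindent{\it Step 2: the weak limits vanish.} Consider the set of points near which $r_n$ is eventually bounded in $L^2$. It contains the interior of $I$, and by (\ref{two}) it is invariant under $\Gamma$. Since $\mathsf T\in\Gamma$, it is all of $\R$. So $r_n$ and $v_n$ are bounded in $\loc$, and along a subsequence they have weak limits $r$ and $v$.

Lemma \ref{weak} with $G=0$, and continuity in $w$, give $fr^w+v\in M_k$ for all $w\in\W$. As $(r,v)$ is $k$-reduced, Lemma \ref{ker}(ii) gives $r=v=0$.

Now integrate the first component of $\A L_k$ against functions $\psi_\nu\in L^2(I_0)$ dual to the $\Phi_\nu$. The result is the partial sum of the $c_{n,i\nu}$, plus an average of terms $1\{V_i\le t\}\int\psi_\nu(fr_n^{\check w_i}+v_n)$. These terms tend to zero uniformly. Hence $|c_n|\to0$.

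\medskip\noindent{\it Step 3: the convergence is strong.} Along a further subsequence, the measures $r_n^2\,dz$ and $\bar v_n^2\,du$ converge vaguely to locally finite measures $\mathfrak m$ and $\mathfrak n$. Letting $n\to\infty$ and then $\epsilon\to0$ in (\ref{two}) gives $\mathfrak m(wJ)=\sigma^3\mathfrak n(J)$ for all $w\in\W$ and all compact intervals $J$. Therefore
$$\mathfrak m(gJ)=({\rm slope\ of\ }g)^3\,\mathfrak m(J),\qquad g\in\Gamma .$$
With $g=\mathsf T$ we see that $\mathfrak m$ is periodic, so $\mathfrak m(J)\le C(1+{\rm length}(J))$. With $g=\mathsf C^{-N}$ we then get
$$\lambda^{-3N}\mathfrak m(J)\le C\big(1+\lambda^{-N}{\rm length}(J)\big)\quad\mbox{for all }N .$$
Thus $\mathfrak m=0$ and $\mathfrak n=0$. Together with $|c_n|\to0$, this contradicts (\ref{unit}). \qed

\begin{lemma}\label{closed}
Let $k\le K$. Suppose that for each $R$ there are $(r_n,v_n,c_n)$ such that $\|\A L_k(r_n,v_n,c_n)-\mu_G\|_{[R]}\to0$ along a subsequence. Then $G\in\T_k$.
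\end{lemma}

\noindent{\bf Proof.} By a diagonal argument, one sequence works for all $R$. For $p\in\Pol_{N_k}$ and $\phi\in M_k$ we have $fp^{\check w_i}+\phi\in M_k$. So we can make $(r_n,v_n)$ $k$-reduced by changing $c_n$, without changing $L_k$. By Proposition \ref{stab}, $r_n$ and $v_n$ are then bounded in $\loc$. Apply Lemma \ref{weak} to a weakly convergent subsequence. \qed

\subsection{From the pilot rate to the parametric rate}

For a polynomial $p$ let $\Lie_pg=pg'$. We first show that
\begin{equation}\label{grade}
\Lie_pF\in M_k\quad\mbox{and}\quad\Lie_pM_l\subset M_{k+l}\qquad\mbox{for }p\in\Pol_{N_k}.
\end{equation}
The first claim is the definition of $N_k$. By the product rule, $M_l$ is spanned by the functions $\Lie_{\ell_1}\cdots\Lie_{\ell_j}F$ with $1\le j\le l$ and affine $\ell_1,\dots,\ell_j$. For affine $\ell$,
$$\Lie_p\Lie_\ell=\Lie_\ell\Lie_p+\Lie_{p\ell'-\ell p'},\qquad p\ell'-\ell p'\in\Pol_{N_k}.$$
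So the second claim follows by induction on $j$.

\begin{proposition}\label{exp}
Let $1\le k\le K$, $n^{-1/2}\le s_n=O(\rho^k)$ and $\rho^{k+1}=o(s_n)$. Let $\theta_n\in\Theta_n$ satisfy $\|\A(J^{\theta_n}-J^0)\|=O(s_n)$. Then there are $(r,v,c)$, depending on $n$, such that for all compact $I$ and all $R$
$$\|r\|_I+\|v\|_I+|c|=O(s_n),\qquad\|\A(J^{\theta_n}-J^0-L_k(r,v,c))\|_{[R]}=o(s_n).$$
Moreover $\|\tilde\Lambda-\varphi\circ\Lambda\|_I=O(s_n)$ for a polynomial $\varphi={\rm id}+O(\rho)$ of degree at most $1+K(N_k-1)$.
\end{proposition}

\noindent{\bf Proof.} We construct $p_j\in\Pol_{N_j}$ and $\phi_j\in M_j$ with coefficients $O(\rho^j)$, for $j=1,\dots,k$. Put
$$P_j=p_1+\dots+p_j,\qquad\varphi_j=\sum_{l=0}^K\frac{\Lie_{P_j}^l\,{\rm id}}{l!},\qquad F_{(j)}=F+\phi_1+\dots+\phi_j,$$
with $\varphi_0={\rm id}$ and $F_{(0)}=F$. Up to $O(\rho^{K+1})$, $\varphi_j$ is the time-one flow of the vector field $P_j$. Define $r_j$ and $v_j$ by
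\begin{equation}\label{rv}
\tilde\Lambda\circ\check\Lambda^{-1}=\varphi_j\circ\gamma_n+r_j,\qquad\tilde F=F_{(j)}+v_j .
\end{equation}
We show by induction that, for every compact $I$,
\begin{equation}\label{ind}
\|r_j\|_I+\|v_j\|_I=O(\rho^{j+1}+s_n).
\end{equation}
For $j=0$ this follows from Lemma \ref{crude}. Suppose that it holds for $j-1$, where $j\le k$. The bound is then $O(\rho^j)$.

\medskip\noindent{\it Step 1: projection.} Let $p_j$ and $\phi_j$ be the projections of $r_{j-1}$ and $v_{j-1}$ onto $\Pol_{N_j}$ and $M_j$ in $L^2(I_0)$. They are $O(\rho^j)$. With $r=r_{j-1}-p_j$, the pair $(r,v_j)$ is $j$-reduced. Since $\varphi_j-\varphi_{j-1}=p_j+O(\rho^{j+1})$ and $\gamma_n={\rm id}+O(\rho)$,
$$r_j=r+O(\rho^{j+1}).$$
Thus $r_j$ and $v_j$ are $O(\rho^j)$ in $\loc$. Pointwise, $r_j=r_0+O(\rho)=O(\rho)$. Since $\rho^j\ge n^{-1/2}$, (\ref{interp}) gives $v_j'=O(\rho^jn^{3/(4q)})$.

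\medskip\noindent{\it Step 2: expansion.} Put $e_i(u)=\check w_i^{-1}\gamma_n(\check w_iu)$. By (\ref{rv}), $J_i^{\theta_n}(u)=\tilde F(a_i)$, where
$$a_i=b_i+r_j(\check w_iu)/\tilde\sigma_i,\qquad b_i=\tilde w_i^{-1}\varphi_j(\check w_ie_i(u)).$$
Lemma \ref{crude} gives $a_i=u+O(\delta\log n)$. As $\delta n^{3/(4q)}\log n=O(\rho)$, it follows that $v_j(a_i)=v_j(u)+O(\rho^{j+1})$. Further, $b_i=u+O(\rho)$, $F_{(j)}'=f+O(\rho)$ and $\tilde\sigma_i=\check\sigma_i+O(\rho)$. The mean value theorem now gives
$$J_i^{\theta_n}(u)=F_{(j)}(b_i)+f(u)r_j^{\check w_i}(u)+v_j(u)+O\big(\rho|r_j(\check w_iu)|+\rho^{j+1}\big).$$

The map $\tilde w_i^{-1}\check w_i$ is the time-one flow of an affine field $\ell_i=O(\rho)$. Up to $O(\rho^{K+1})$, the map $\check w_i^{-1}\circ\varphi_j\circ\check w_i$ is the time-one flow of $P=P_j^{\check w_i}=\sum_{l\le j}p_l^{\check w_i}$. Taylor's formula along the two flows gives
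$$F_{(j)}(b_i)=\sum_{l,l'=0}^j\frac{(\Lie_P^l\Lie_{\ell_i}^{l'}F_{(j)})(e_i(u))}{l!\,l'!}+O(\rho^{j+1}).$$
Expand this sum. Give weight $0$ to $F$, weight $1$ to $\ell_i$, and weight $l$ to $\phi_l$ and to $p_l^{\check w_i}\in\Pol_{N_l}$. A term of total weight $h\ge1$ is $O(\rho^h)$, and by (\ref{grade}) it lies in $M_h$. Hence $F_{(j)}(b_i)$ equals $F$ plus an element of $M_j$, evaluated at $e_i(u)$, plus $O(\rho^{j+1})$.

The same holds for $J_i^0(u)$, because it is an average of values of $F$ at affine images of $e_i(u)$ under maps ${\rm id}+O(\delta)$. Subtracting, we find an array $c$ with
\begin{equation}\label{diff}
J_i^{\theta_n}-J_i^0=fr^{\check w_i}+v_j+\sum_{\nu\le\dim M_j}c_{i\nu}\,\Phi_\nu\circ e_i+{\rm rem}_i,\qquad\max_i\|{\rm rem}_i\|_I=O(\rho^{j+1}).
\end{equation}

\medskip\noindent{\it Step 3: stability.} The functions
$$w\mapsto\Phi_\nu(w^{-1}\gamma_n(wu))-\Phi_\nu(u)\qquad\mbox{and}\qquad w\mapsto\Phi_\nu(w^{-1}\gamma_n(z))-\Phi_\nu(w^{-1}z)$$
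tend to zero in $C^2(\Omega)$, uniformly for bounded $u$ and $z$, by Lemma \ref{crude}. So by Lemma \ref{mult}, replacing $\Phi_\nu\circ e_i$ by $\Phi_\nu$ in (\ref{diff}) changes the two components of the image under $\A$ by $o(1)|c|$. Thus
\begin{equation}\label{lin}
\|\A(J^{\theta_n}-J^0-L_j(r,v_j,c))\|_{[R]}=O(\rho^{j+1})+o(1)|c| .
\end{equation}
Proposition \ref{stab} gives
$$\|r\|_I+\|v_j\|_I+|c|=O(s_n+\rho^{j+1})+o(1)|c|,$$
and the last term can be absorbed on the left. This proves (\ref{ind}) for $j$.

For $j=k$ we have $\rho^{k+1}=o(s_n)$. So the last two displays are the first two assertions. The final assertion follows, with $\varphi=\varphi_k$, from $\tilde\Lambda=\varphi_k\circ\Lambda+r_k\circ\check\Lambda$ and the fact that $\check\Lambda'$ is locally bounded away from zero. \qed

\section*{References}

\bib Akritas, M. G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. {\it Scand. J. Statist.} {\bf 28}, 549--567.

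\bib Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bib Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

\bib Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. {\it J. Roy. Statist. Soc. Ser. B} {\bf 26}, 211--252.

\bib Chesher, A. (1991). The effect of measurement error. {\it Biometrika} {\bf 78}, 451--462.

\bib Chiappori, P.-A., Komunjer, I. and Kristensen, D. (2015). Nonparametric identification and estimation of transformation models. {\it J. Econometrics} {\bf 188}, 22--39.

\bib Einmahl, J. H. J. and Van Keilegom, I. (2008). Specification tests in nonparametric regression. {\it J. Econometrics} {\bf 143}, 88--102.

\bib Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. {\it Econometrica} {\bf 64}, 103--137.

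\bib Hu\v{s}kov\'a, M., Meintanis, S. G. and Pretorius, C. (2019). Tests for validity of the semiparametric heteroskedastic transformation model. arXiv:1901.02744.

\bib Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

\bib Kloodt, N. (2020a). Identification in a fully nonparametric transformation model with heteroscedasticity. arXiv:2003.05683.

\bib Kloodt, N. (2020b). Estimation of the transformation function in fully nonparametric transformation models with heteroscedasticity. arXiv:2004.01923.

\bib Kloodt, N., Neumeyer, N. and Van Keilegom, I. (2021). Specification testing in semi-parametric transformation models. {\it TEST} {\bf 30}, 980--1003.

\bib Levine, M. V. (1970). Transformations that render curves parallel. {\it J. Math. Psych.} {\bf 7}, 410--443.

\bib Levine, M. V. (1976). Transforming a family of curves into a family of curves with a single shape. ETS Research Bulletin RB-76-05.

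\bib Linton, O., Sperlich, S. and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. {\it Ann. Statist.} {\bf 36}, 686--718.

\bib Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. {\it Proc. 35th International Conference on Machine Learning}.

\bib Marriott, P. (2002). On the local geometry of mixture models. {\it Biometrika} {\bf 89}, 77--93.

\bib McDiarmid, C. (1989). On the method of bounded differences. In {\it Surveys in Combinatorics}, 148--188. Cambridge University Press.

\bib Neumeyer, N., Noh, H. and Van Keilegom, I. (2016). Heteroscedastic semiparametric transformation models: estimation and testing for validity. {\it Statist. Sinica} {\bf 26}, 925--954. References are to the version arXiv:1411.0393.

\bib R\'enyi, A. (1957). Representations for real numbers and their ergodic properties. {\it Acta Math. Acad. Sci. Hungar.} {\bf 8}, 477--493.

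\bib Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. {\it Biometrika} {\bf 83}, 1--13.

\bib Wornbard, J., Shen, Z., Meunier, D. and Gretton, A. (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

\end{document}
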